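# The Computational Price of the Oracle Inequality for Shallow Neural Networks below Quadratic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richards and Kuzborskij (2021) showed that Gradient Descent (GD), run for time $\tau=\eta T$ on a shallow network of width $m\gtrsim\tau^5$, competes with an oracle. The oracle's value $\Delta$ is the minimum of the empirical risk plus $1/\tau$ times the squared distance from initialisation. The exponent has since been lowered to 3. We determine how far *any* efficient algorithm can lower it. For $m\ge4\tau$, and under the Gap Exponential Time Hypothesis, the worst-case time needed to match the oracle is $2^{\Theta(\tau\sqrt{\Delta/m})}$ up to polynomial factors. The least width at which polynomial time suffices is therefore of order $(\tau/\log\tau)^2$. The lower bound holds for tanh networks, noiseless labels and every constant approximation factor. At widths polynomially below the threshold it also holds for Gaussian initialisation. The upper bound is unconditional and comes from an algorithm that moves one neuron at a time. A second lower bound shows that the exponent 2 persists for learners that may move arbitrarily far from initialisation.

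## 1 Introduction

Consider least-squares regression from a sample $S$ of $n$ independent pairs $(x_i,y_i)\sim P$, with inputs in the unit ball of $\mathbb R^d$ and labels in $[-1,1]$. The predictor is a shallow network
$$f_W(x)=\sum_{k=1}^m u_k\,\phi(\langle W_k,x\rangle),\qquad u\in\{\pm1/\sqrt m\}^m .$$
Only the hidden layer $W\in\mathbb R^{d\times m}$ is trained, starting from $W_0$. The risk and the empirical risk are
$$\mathcal L(W)=\tfrac12\,\mathbf E(f_W(x)-y)^2,\qquad \mathcal L_S(W)=\frac1{2n}\sum_{i=1}^n(f_W(x_i)-y_i)^2 .$$

Guarantees based on the Neural Tangent Kernel (NTK) compare the trained network with the best *linearised* one (Jacot et al., 2018; Arora et al., 2019). Richards and Kuzborskij (2021) used algorithmic stability to compare it with the best actual network. Their benchmark is the oracle
$$\Delta_S=\Delta_S(\tau)=\min_W\Big\{\mathcal L_S(W)+\frac{\|W-W_0\|^2}{\tau}\Big\}.\tag{1}$$
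They leave the constant in front of the penalty unspecified; changing it only rescales $\tau$. Their result is that $T$ steps of GD with step size $\eta$ satisfy
$$\mathbf E\,\mathcal L(W_T)\le\Big(1+C\frac\tau n\Big(1+\frac\tau n\Big)\Big)\mathbf E\,\Delta_S,\qquad \tau=\eta T,\tag{2}$$
provided $m\gtrsim\tau^5$. They list this time-dependent width among the limitations of their analysis. Lei et al. (2022) obtained the corresponding excess risk bound for $m\gtrsim\tau^3$, and Wang et al. (2023) removed a side condition from that result. We know of no smaller published exponent and of no published lower bound.

Statistics alone does not force the network to be wide. A minimiser of (1) obeys essentially the same inequality at every width (Lemma 1). A bad example for GD would not settle the matter either, since another algorithm might succeed. An obstacle that applies to all algorithms must therefore be computational.

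Known hardness results do not locate such an obstacle. They concern a fixed number of neurons (Goel et al., 2021), or penalties centred at zero with unrestricted width (Celentano et al., 2021; Wang and Pilanci, 2023). Problem (1) is different, because it becomes easy as the width grows. In this paper we find the width at which this happens, and the cost of every smaller width down to $4\tau$.

## 2 Our Contributions

We say that $W$ *matches the oracle* if
$$\mathcal L_S(W)+\frac{\|W-W_0\|^2}{8\tau}\le\Delta_S+\frac1\tau .\tag{3}$$
GD does so on wide networks, and (3) implies (2) up to logarithmic factors and an additive $O(1/\tau)$. On problems with $\Delta_S\le\Delta$, the cost of (3) is governed by
$$\kappa=\tau\sqrt{\Delta/m}.$$

### 2.1 Lower Bound without Label Noise

Suppose that the labels come from a teacher network within distance $R=\sqrt{\tau\Delta}$ of $W_0$, so that $\Delta_S\le\Delta$. Theorem 1 shows that finding a network with risk $O(\Delta)$ within distance $O(R)$ takes time
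$$2^{\Omega(\kappa)}=2^{\Omega(R\sqrt{\tau/m})}$$
under the Gap Exponential Time Hypothesis (Gap-ETH). The two $O(\cdot)$ constants may be arbitrarily large. The hard distribution does not depend on the draw of $W_0$.

### 2.2 A Matching Algorithm

Theorem 2 achieves (3) in time $2^{O(\kappa)}\mathrm{poly}(n,m,d)$ from any initialisation, as soon as $m\ge4\tau$. For constant $\Delta$ the worst-case cost is thus as follows.

| Width | Cost of matching the oracle |
|---|---|
| $m\ge16\tau^2$ | GD suffices |
| $m\gtrsim(\tau/\log\tau)^2$ | polynomial time |
| $4\tau\le m=o\big((\tau/\log\tau)^2\big)$ | time $2^{\Theta(\tau/\sqrt m)}$, under Gap-ETH |

So no efficient algorithm improves on the width that suffices for GD by more than a factor of order $\log^2\tau$. For a noiseless teacher at distance $R\gg\log\tau$, the threshold is $m\asymp\tau R^2/\log^2\tau$.

**Comparison to the NTK-based bound.** Let $\Delta_S^{\rm lin}$ be the value of (1) with $f_W$ replaced by its linearisation at $W_0$, and take $\Delta=\Delta_S$. At a minimiser of (1), the two predictors differ pointwise by at most $\|W-W_0\|^2/(2\sqrt m)\le\kappa\sqrt{\Delta_S}/2$. The triangle inequality then gives
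$$\Delta_S^{\rm lin}\le(1+\kappa)^2\Delta_S .$$
The oracle can thus beat its kernel counterpart by a large factor only when $\kappa$ is large. This is the regime in which its worst-case cost is exponential.

### 2.3 Lower Bound for Unrestricted Learners

Inequality (2) does not itself ask the output to stay near $W_0$. With the early-stopping choice $\tau=n^\alpha$, $\alpha<1$, it implies
$$\mathbf E\,\mathcal L(\hat f)\le\mathbf E\,\Delta_S+\tau^{-\zeta}\tag{4}$$
for some $\zeta>0$, where $\hat f$ is the learned predictor. Theorem 3 shows that even (4) is NP-hard to guarantee when $m\asymp\tau^\beta$ with $\beta<2$. The learner may output a wider network and choose both of its layers. Under an average-case assumption the conclusion extends to every polynomial-time learner.

### 2.4 Future Directions and Limitations

The lower bounds are conditional. This is unavoidable, since after discretisation (3) is solvable in polynomial time if $\mathrm P=\mathrm{NP}$.

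The threshold with its exact logarithm is proved for zero or polynomially small initial variance. That suffices to limit results which, like (2), hold for every $W_0$. For unit variance we obtain the tight running time only when $\kappa\ge m^\epsilon$. We leave open the exact cost for $m<4\tau$. Our results concern the oracle inequality and say nothing about the generalisation gap of GD.

## Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. In our own results $\gtrsim$ and $\asymp$ hide constants only.

In the lower bounds, $\tau$ runs over powers of two. The other parameters are functions of $\tau$ computable in time $\mathrm{poly}(\tau)$, and $m,n\le\mathrm{poly}(\tau)$. Algorithms are randomised and receive $S$, $W_0$ and $u$, with real numbers supplied to any requested precision. Conditions and guarantees are meant for all large $\tau$.

In the upper bound we count arithmetic operations and evaluations of $\phi$ and $\phi'$, and we charge polynomial cost for an eigendecomposition. Every step tolerates inverse-polynomial error.

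## 3 Main Result and Proof Sketch

Section 3.1 states the results and Section 3.2 explains the two main proofs.

### 3.1 Main Results

The first two assumptions are those of Richards and Kuzborskij (2021), with normalised constants.

**Assumption 1 (Activation).** The function $\phi$ is twice differentiable, and $|\phi|,|\phi'|,|\phi''|\le1$.

**Assumption 2 (Data).** Almost surely $\|x\|\le1$, $|y|\le1$ and $|y-f_{W_0}(x)|\le1$.

The lower bounds hold already in the following special case, in which $f_{W_0}=0$.

**Assumption 3 (Symmetric Gaussian initialisation).** The activation is $\phi=\tanh$, and the neurons form $m/2$ pairs. The two neurons of a pair have opposite output weights and share an initial weight drawn from $\mathcal N(0,\nu^2I_d)$, where $0\le\nu\le1$. Different pairs are independent.

**Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). There are constants $c_0,\gamma_0,D>0$ with the following property. Given a 3-CNF formula with $N$ variables and at most $DN$ clauses, no randomised algorithm running in time $O(2^{c_0N})$ distinguishes the case where it is satisfiable from the case where every assignment violates at least a $\gamma_0$ fraction of the clauses.

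**Theorem 1 (Lower bound).** *Assume Gap-ETH and consider Assumption 3. For all $A\ge1$ and $\epsilon>0$ there is $c>0$ such that the following holds. Let $m\ge\tau$ be nondecreasing in $\tau$, let $\Delta\le c$ be nonincreasing, and suppose that*
$$\kappa/\log\tau\to\infty,\qquad \kappa\ge\nu^2m^\epsilon .$$
*Call $P$ realisable if it satisfies Assumption 2 and, with probability at least $0.9$ over $W_0$, some $W^\star$ has $\mathcal L(W^\star)=0$ and $\|W^\star-W_0\|^2\le\tau\Delta$.*

*Then no algorithm running in time $2^{c\kappa}\mathrm{poly}(\tau)$ outputs, for every realisable $P$ in dimension $d\le\kappa$ and with probability at least $1/2$, a matrix $\hat W$ such that*
$$\mathcal L(\hat W)+\frac{\|\hat W-W_0\|^2}{\tau}\le A\Delta .\tag{5}$$

*Proof.* See Appendix A.

**Theorem 2 (Upper bound).** *Consider Assumptions 1 and 2, and let $\tau\ge2$ and $m\ge4\tau$. A deterministic algorithm finds $W$ satisfying (3) in time $2^{O(\tau\sqrt{\Delta_S/m})}\,\mathrm{poly}(n,m,d)$.*

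*Proof.* See Appendix B.

The next two statements relate (3) to the risk and to GD. They follow from standard arguments, given in Appendix D.

**Lemma 1 (Risk at any width).** *Consider Assumptions 1 and 2, and let $n,\tau\ge2$. If $\hat W$ satisfies (3) almost surely, then for an absolute constant $C$,*
$$\mathbf E[\mathcal L(\hat W)\mid W_0,u]\le\Big(1+C\frac{\tau\log^3(n\tau)}n\Big)\Big(\mathbf E[\Delta_S\mid W_0,u]+\frac2\tau\Big).$$

**Proposition 1 (GD).** *Consider Assumptions 1 and 2. If $\eta\le1/3$, $\tau=\eta T$ and $m\ge16\tau^2$, then $W_T$ satisfies (3).*

**Corollary 1 (Exact cost and critical width).** *Assume Gap-ETH, consider Assumption 3, and let $m\ge4\tau$ be nondecreasing.*

*(a) Let $\Delta\le1/2$ be nonincreasing, with $\kappa/\log\tau\to\infty$ and $\kappa\ge\nu^2m^\epsilon$ for some $\epsilon>0$. On problems with $\Delta_S\le\Delta$ and $d\le\tau$, (3) can be achieved in time $2^{O(\kappa)}$ and not in time $2^{o(\kappa)}$.*

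*(b) If $m\gtrsim(\tau/\log\tau)^2$, then (3) can always be achieved in polynomial time. If $m=o((\tau/\log\tau)^2)$, it cannot, already for $W_0=0$.*

*Proof.* The positive claims follow from Theorem 2 and $\Delta_S\le1/2$.

For the negative claims, take $n=\tau^2$ and note that $\Delta=\kappa^2m/\tau^2\ge1/\tau$. If $W^\star$ is as in Theorem 1, then $\Delta_S\le\Delta$ almost surely. So (3) gives $\|\hat W-W_0\|^2\le16\tau\Delta$, and Lemma 1 gives expected risk $O(\Delta)$. By Markov's inequality, an algorithm achieving (3) also achieves (5) with probability at least $1/2$, for an absolute constant $A$. For (a), apply this and Theorem 1 with $c\Delta$ and $\epsilon/2$ in place of $\Delta$ and $\epsilon$. For (b), take $\Delta=1/2$ and $\nu=0$ in (a). ∎

**Theorem 3 (Unrestricted learners).** *Consider Assumption 3. Fix $\beta\in(0,2)$, $\zeta>0$ and $K\ge1$, and let $m\asymp\tau^\beta$. Suppose that an algorithm satisfies (4) for every $P$ obeying Assumption 2 in dimension $d\le\tau$.*

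*(a) Suppose that its output is $\hat f=\sum_ja_j\tanh\langle\omega_j,\cdot\rangle$, with $\sum_j|a_j|\le\tau^K$ and $\|\omega_j\|\le2^{\tau^K}$. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in time $\exp((\tau/\sqrt m)^{1-\epsilon})$ for some $\epsilon>0$, then the randomised Exponential Time Hypothesis is false.*

*(b) If it runs in polynomial time and outputs any predictor that can be evaluated in polynomial time, then the sparse noisy parity assumption stated in Appendix C is false.*

*Proof.* See Appendix C.

### 3.2 Proof Sketch of Theorem 1 and Theorem 2

**Labels that do not reveal the solution.** We reduce from 3-colouring a graph on $N$ vertices. A teacher neuron stores a colouring, and an input probes the two ends of an edge. The teacher contains all permutations of the colours. Its output is then the same for every proper colouring, so the reduction can compute exact labels without knowing one.

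**Amplifying the gap.** Each input probes $q$ edges, in $q$ separate blocks of coordinates. We construct a sign $\chi$ whose correlation with the labels, suitably normalised, is at least of order $1/q$. If the graph is far from colourable, the correlation of $\chi$ with a neuron is exponentially small in $q$. A constant $q$ defeats any constant $A$ and keeps the dimension linear in $N$.

**Hiding from the initialisation.** The $m$ random neurons could still fit the data together by each moving a little. To prevent this, we add blocks that multiply each neuron's correlation by factors $N^{-1}\sum_i\sin v_i$. These factors have constant size for the teacher and size $N^{-1/2}$ at a Gaussian point. A neuron must then pay squared distance of order $N$ per unit of correlation.

Labels of size $\sqrt\Delta$ need about $\sqrt{\Delta m}$ teacher neurons, at total cost $N\sqrt{\Delta m}$. Equating this with $\tau\Delta$ gives $N\asymp\kappa$.

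**One neuron at a time.** When $m\ge4\tau$, a network that cannot be improved by relocating any single neuron already matches the oracle. The problem of relocating one neuron is non-convex. However, its negative curvature is dominated by a *fixed* matrix of trace $O(\sqrt{\Delta/m})$, while the penalty contributes curvature of order $1/\tau$. Only $O(\kappa)$ directions remain non-convex, and a net of size $2^{O(\kappa)}$ covers them.

## 4 Additional Related Literature

**Stability and width.** Richards and Rabbat (2021) studied GD under weak convexity, and Proposition 1 is an argument of that type. Taheri and Thrampoulidis (2023) obtained much smaller widths for the logistic loss on separable data. Boix-Adserà and Littwin (2023) showed that the linearisation of gradient flow is accurate up to time of order $\sqrt m$, with a matching example for general lazy models. Their result concerns one trajectory and does not exclude other ways of reaching the oracle.

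**Hardness of training.** The closest work is that of Goel et al. (2021). They reduce from graph colouring and use Gap-ETH to obtain nearly tight running times, as a function of the accuracy, for a constant number of ReLUs. Diakonikolas et al. (2019) prove bounds of a similar kind for halfspaces with a margin. Celentano et al. (2021) prove hardness of minimum variation-norm interpolation to inverse-polynomial accuracy. Wang and Pilanci (2023) prove hardness of weight-decay training within a factor $\sqrt{84/83}$. None of these gives a trade-off between time and width, or has to control a random initialisation.

That parities are hard for kernels to detect is well known (Daniely and Malach, 2020), and our extra blocks rely on the same effect. Theorem 3 follows the familiar route from XOR constraints to learning (Daniely, 2016). Applebaum et al. (2008) explain why part (b) is unlikely to follow from $\mathrm P\ne\mathrm{NP}$.

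**Algorithms.** Fitting one neuron at a time is classical (Barron, 1993; Lee et al., 1996; Bach, 2017). Enumerating a few non-convex directions goes back at least to Vavasis (1992). Theorem 2 combines these ideas at a fixed width, with an exponent that has no logarithmic loss.

## A Lower Bound without Label Noise (Proof of Theorem 1)

### A.1 Preliminaries

Let $\mu$ be the measure on $(0,\infty)$ with density $1/\sinh(\pi\xi/2)$. We use the classical identity
$$\tanh z=\int\sin(\xi z)\,\mu(d\xi).\tag{6}$$
All moments $\int\xi^j\,d\mu$ with $j\ge1$ are finite.

**Lemma 2.** *Let $h$ be continuous, with $h(\xi+\pi)=-h(\xi)$ everywhere and $0\le h(\xi)\le\xi$ on $[0,\pi]$. Then $\int h\,d\mu\ge\frac1{100}\int_0^\pi h(\xi)\,d\xi$.*

*Proof.* For $\xi\in(0,\pi]$ and $j\ge0$, pair the point $\xi+2j\pi$ with $\xi+(2j+1)\pi$. The density is decreasing, so every pair contributes a nonnegative amount. The density is also convex, so for $j=0$ its two values differ by at least $1/\sinh(\pi^2/2)-1/\sinh(\pi^2)>1/100$. ∎

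Call a loopless multigraph *$\gamma$-far* if every 3-colouring leaves at least a $\gamma$ fraction of its edges monochromatic.

**Lemma 3.** *Under Gap-ETH there are $\gamma,c_1>0$ such that no randomised $O(2^{c_1N})$-time algorithm distinguishes 3-colourable from $\gamma$-far multigraphs with $N$ vertices and $O(N)$ edges.*

*Proof.* Use the textbook reduction from 3-SAT. It has a base triangle $\{\mathsf T,\mathsf F,\mathsf B\}$, a triangle $\{z,\bar z,\mathsf B\}$ for each variable, and a constant-size gadget for each clause. Give each clause its own copies of the edges of the base triangle and of its variables' triangles. Each clause then owns a bounded number of edges.

Given a colouring, set $z$ to true if it has the colour of $\mathsf T$. A clause whose edges are all properly coloured is satisfied by this assignment. The reduction therefore has linear size and preserves the gap up to a constant factor. ∎

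Define
$$\Pi(\theta)=1-\tfrac49\big(\cos\theta+\tfrac12\big)^2=\tfrac23-\tfrac49\cos\theta-\tfrac29\cos2\theta\in[0,1].$$
For $v\in\mathbb R^N$ and a uniformly random edge $(i,j)$, put
$$Q(v)=\mathbf E\,\Pi(v_i-v_j),\qquad M(v)=\frac1N\sum_{i=1}^N\sin v_i .$$

**Lemma 4.** *If the graph is $\gamma$-far, then $0\le Q(v)\le1-\gamma^2$ for all $v$.*

*Proof.* Cut the circle $\mathbb R/2\pi\mathbb Z$ into three equal arcs at a uniformly random rotation. Colour vertex $i$ by the arc containing $v_i$. An edge whose ends are at angular distance $\theta\in[0,\pi]$ is monochromatic with probability $(1-3\theta/2\pi)_+$.

For $\theta\le2\pi/3$, concavity of the sine on $[0,\pi/3]$ gives
$$\cos\theta+\tfrac12=2\sin\big(\tfrac\pi3+\tfrac\theta2\big)\sin\big(\tfrac\pi3-\tfrac\theta2\big)\ge\tfrac32\big(1-\tfrac{3\theta}{2\pi}\big).$$
The probability is therefore at most $\sqrt{1-\Pi(\theta)}$. Averaging over edges and applying Jensen's inequality yields $\gamma\le\sqrt{1-Q(v)}$. ∎

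### A.2 The Distribution

**Constants.** Fix an integer $p\ge\max\{5,2/\epsilon\}$ with $p\equiv1\pmod 4$, and let $C_1=4\int\xi^2d\mu$. Choose a positive integer $q$ so large that, with $\rho^2=8q+p$ and $\Gamma=2^{-p}/(600q)$,
$$320\,AC_1\rho^4(1-\gamma^2)^q\le\Gamma .\tag{7}$$
Put $B=4\sqrt A\,(4/3)^q/\Gamma$ and $b=1/(80\rho^4B)$. We require $c\le1/(4B^2)$.

**Sizes.** Since $m\ge\tau$, we have $\sqrt{\Delta m}\ge\kappa\to\infty$. For large $\tau$ we can therefore choose an integer multiple $a$ of $2\cdot6^q/\sqrt m$, and an integer $N$, such that
$$B\sqrt\Delta\le a\le2B\sqrt\Delta,\qquad 20\rho^4a\sqrt m\,N\le\tau\Delta\le40\rho^4a\sqrt m\,N.\tag{8}$$
It follows that $a\le1$, that $N\ge b\kappa$, and that $d:=(q+p)N\le\kappa$.

**Inputs.** Fix a multigraph on $N$ vertices. We split a vector $w\in\mathbb R^d$ into blocks $w^1,\dots,w^{q+p}\in\mathbb R^N$. Draw independent blocks $X^l$, each with a sign $\chi_l$, as follows.

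- For $l\le q$, draw a uniform edge $(i,j)$. Independently draw $t_l$, equal to $0$ with probability $\frac12$, to each of $\pm1$ with probability $\frac16$, and to each of $\pm2$ with probability $\frac1{12}$. Set $X^l=t_l(e_i-e_j)$. Set $\chi_l=1$ if $t_l=0$, and $\chi_l=-1$ otherwise.
- For $l>q$, draw a uniform vertex $i$ and an independent uniform sign $s_l$. Set $X^l=s_le_i$ and $\chi_l=s_l$.

Let $x=X/\rho$, so that $\|x\|\le1$, and let $\chi=\prod_l\chi_l$.

**Labels.** Let $D_1,\dots,D_q$ be independent, each equal to $\pm2$ with probability $\frac13$ per sign and to $\pm4$ with probability $\frac16$ per sign. Set
$$y=a\,\mathbf E_D\tanh\Big(\sum_{l\le q}t_lD_l+\sum_{l>q}s_l\Big).$$
This defines $P$. It satisfies Assumption 2, has support of size $\mathrm{poly}(N)$, and is computable from the graph alone.

### A.3 Colourable Graphs

**Lemma 5.** *If the graph is 3-colourable, then $P$ is realisable.*

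*Proof.* Fix a proper colouring $\sigma$. For each tuple $\pi=(\pi_1,\dots,\pi_q)$ of bijections from the colours to $\{-2,0,2\}$, let
$$w_\pi=\rho\,(\pi_1\circ\sigma,\dots,\pi_q\circ\sigma,\mathbf 1,\dots,\mathbf 1).$$
Then $\|w_\pi\|^2\le\rho^4N$. For any edge $(i,j)$ and uniform $\pi_l$, the difference $\pi_l(\sigma_i)-\pi_l(\sigma_j)$ has the law of $D_l$. Hence $y=a\,\mathbf E_\pi\tanh\langle w_\pi,x\rangle$.

For each of the $6^q$ tuples, select $a\sqrt m/(2\cdot6^q)$ pairs of neurons. This uses $a\sqrt m/2\le m/2$ pairs in total. In each selected pair, move the positive neuron to $w_\pi$ and the negative neuron to $-w_\pi$. The remaining pairs cancel, so the resulting $W^\star$ has $f_{W^\star}(x)=y$.

A pair initialised at $w_0$ moves by squared distance $2\|w_\pi\|^2+2\|w_0\|^2$, whose expectation is at most $4\rho^4N$. By (8),
$$\mathbf E\|W^\star-W_0\|^2\le2\rho^4a\sqrt m\,N\le\tau\Delta/10 .$$
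Markov's inequality completes the proof. ∎

### A.4 Graphs Far from Colourable

**Lemma 6.** *If the graph is $\gamma$-far, then with probability $1-o(1)$ over $W_0$, every $W$ satisfies $\mathcal L(W)+\|W-W_0\|^2/\tau\ge2A\Delta$.*

*Proof.* Directly from the definitions, for $v\in\mathbb R^N$,
$$\mathbf E\big[\chi_le^{\mathrm i\langle v,X^l\rangle}\big]=\begin{cases}\frac34Q(v),&l\le q,\\ \mathrm i\,M(v),&l>q.\end{cases}$$
Multiply over the blocks, use $\mathrm i^p=\mathrm i$, take imaginary parts and apply (6). This gives
$$G(w):=\big(\tfrac43\big)^q\,\mathbf E[\chi\tanh\langle w,x\rangle]=\int\prod_{l\le q}Q(\xi w^l/\rho)\prod_{l>q}M(\xi w^l/\rho)\,\mu(d\xi).\tag{9}$$

*The labels correlate with $\chi$.* The same computation gives
$$\big(\tfrac43\big)^q\,\mathbf E[\chi y]=a\int\bar Q(\xi)^q\sin^p\xi\;\mu(d\xi),\qquad \bar Q(\xi)=\tfrac23\Pi(2\xi)+\tfrac13\Pi(4\xi).$$
The function $\bar Q$ takes values in $[0,1]$, has period $\pi$, is 3-Lipschitz, and equals 1 at $\pi/3$. On the interval $|\xi-\pi/3|\le1/(6q)$ we therefore have $\bar Q^q\ge1/2$, and also $\sin\xi\ge1/2$. By Lemma 2,
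$$\big(\tfrac43\big)^q\,\mathbf E[\chi y]\ge a\cdot\tfrac1{100}\cdot\tfrac1{3q}\cdot\tfrac12\cdot2^{-p}=a\Gamma.\tag{10}$$

*A neuron pays for correlation with distance.* Consider a neuron that moves from $w_0$ to $w$. The function $M$ is $N^{-1/2}$-Lipschitz and bounded by 1. Moreover, $\min\{1,r+r'\}^p\le(2r)^p+4r'^2$ for all $r,r'\ge0$. Hence
$$|M(\xi w^l/\rho)|^p\le2^p|M(\xi w_0^l/\rho)|^p+4\xi^2\|w-w_0\|^2/N .$$
In (9), bound each factor $Q$ by Lemma 4. By the AM–GM inequality, the product of the $p$ factors $|M|$ is at most the average of their $p$-th powers. We obtain
$$|G(w)|\le C_1(1-\gamma^2)^q\,\frac{\|w-w_0\|^2}N+Z(w_0),\tag{11}$$
where
$$Z(w_0)=\frac{2^p}p\sum_{l>q}\int|M(\xi w_0^l/\rho)|^p\,\mu(d\xi).$$

*The initialisation contributes little.* The map $v\mapsto M(\xi v/\rho)$ is odd and $\xi/\sqrt N$-Lipschitz. Gaussian concentration therefore gives $\mathbf E|M(\xi w_0^l/\rho)|^p\le C_p(\xi\nu/\sqrt N)^p$. Since $N\ge b\kappa\ge b\nu^2m^\epsilon$ and $p\epsilon\ge2$, we get $\mathbf EZ(w_0)=O(1/m)$.

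So $m^{-1/2}\sum_kZ(W_{0,k})$ has expectation $O(m^{-1/2})$. This is $o(a)$, because $a\sqrt m\ge B\kappa\to\infty$. By Markov's inequality, with probability $1-o(1)$,
$$m^{-1/2}\sum_kZ(W_{0,k})\le a\Gamma/4.\tag{12}$$

*Conclusion.* Assume (12). The claim is trivial when $\|W-W_0\|^2>2A\tau\Delta$. Otherwise (8) gives $\|W-W_0\|^2\le80A\rho^4a\sqrt m\,N$. Summing (11) over the neurons and using (7) and (12),
$$\big(\tfrac43\big)^q\,|\mathbf E[\chi f_W(x)]|\le\frac1{\sqrt m}\sum_k|G(W_k)|\le80AC_1\rho^4(1-\gamma^2)^qa+\frac{a\Gamma}4\le\frac{a\Gamma}2 .$$
Together with (10) and (8), this yields
$$\mathbf E[\chi(y-f_W(x))]\ge\big(\tfrac34\big)^q\,\frac{a\Gamma}2\ge2\sqrt{A\Delta}.$$
As $|\chi|=1$, the Cauchy–Schwarz inequality gives $\mathcal L(W)\ge2A\Delta$. ∎

### A.5 The Reduction

Suppose that an algorithm as in Theorem 1 exists. Given an instance of Lemma 3 with $N_0$ vertices, let $\tau$ be the least power of two with $b\kappa(\tau)\ge N_0$. The monotonicity of $m$ and $\Delta$ gives
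$$\kappa(\tau)\le2\kappa(\tau/2)<2N_0/b .$$
Since $\log\tau=o(\kappa)$, we have $\tau=2^{o(N_0)}$.

Pad the graph with isolated vertices until it has $N\ge b\kappa\ge N_0$ of them. Draw $W_0$ and $S\sim P^n$, and run the algorithm up to its time bound. Evaluate the left side of (5) to accuracy $A\Delta/4$ by summing over the support of $P$. Accept if the result is at most $3A\Delta/2$.

By Lemma 5, a colourable graph is accepted with probability at least $1/2$. By Lemma 6, a $\gamma$-far graph is accepted with probability $o(1)$. Two repetitions give bounded error. The total time is $2^{O(cN_0/b)+o(N_0)}$, with an absolute implied constant. This contradicts Lemma 3 once $c$ is small enough in terms of $A$ and $\epsilon$. ∎

## B Moving One Neuron at a Time (Proof of Theorem 2)

Write $V=W-W_0$, with columns $v_k$. Put $r_i=f_W(x_i)-y_i$ and $\varepsilon=1/(2m\tau)$. For $s\in[1,\tau]$ define
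$$F_s(W)=\mathcal L_S(W)+\frac{\|V\|^2}{2s},$$
$$H_k(v)=\frac{u_k}n\sum_{i=1}^nr_i\,\phi(\langle W_{0,k}+v,x_i\rangle)+\frac{\|v-v_k\|^2}{2m}+\frac{\|v\|^2}{2s}.$$
Replacing $v_k$ by $v$ changes each prediction by at most $\|v-v_k\|/\sqrt m$. Expanding the square loss shows that the resulting change in $F_s$ is at most $H_k(v)-H_k(v_k)$.

The following two lemmas are proved in Sections B.1 and B.2.

**Lemma 7 (Relocating one neuron).** *Suppose that $\mathcal L_S(W)\le1/2$, and let $J=1+\lfloor16s\sqrt{2\mathcal L_S(W)/m}\rfloor$. In time $8^J\mathrm{poly}(n,m,d)$ one can find $\hat v_k$ such that*
$$H_k(\hat v_k)\le H_k(v)+\frac{\|v\|^2}{4s}+\varepsilon\qquad\text{whenever }\|v\|\le\sqrt\tau .$$

**Lemma 8 (From single neurons to the oracle).** *If $H_k(\hat v_k)\ge H_k(v_k)-\varepsilon$ for every $k$, then*
$$\mathcal L_S(W)+\frac{\|V\|^2}{4s}\le\Delta_S(s)+\frac1\tau .$$

**The algorithm.** Start at $W_0$ and run stages $s=s_0,2s_0,\dots,\tau$, where $s_0\in[1,2)$. Within a stage, compute $\hat v_k$ for every $k$. If some $k$ has $H_k(\hat v_k)<H_k(v_k)-\varepsilon$, replace that one $v_k$ by $\hat v_k$ and repeat. Otherwise pass to the next stage. By Lemma 8, the final $W$ satisfies (3).

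**Running time.** The current value of $F_s$ starts at no more than $1/2$ and is nonnegative. It falls by at least $\varepsilon$ at each move and does not rise between stages. So there are at most $m\tau$ moves, and $\mathcal L_S(W)\le1/2$ throughout.

It remains to bound $J$. In the first stage, $2s^2\mathcal L_S(W)/m\le4/m\le1/2$. In any later stage, Lemma 8 applied to the preceding stage gives
$$\mathcal L_S(W)\le F_s(W)\le\Delta_S(s/2)+\frac1\tau\le\frac{2\tau}s\Delta_S(\tau)+\frac1\tau .$$
Hence $2s^2\mathcal L_S(W)/m\le4\tau^2\Delta_S/m+1/2$ in every stage. So $J\le13+32\,\tau\sqrt{\Delta_S/m}$, which proves the theorem. ∎

### B.1 Proof of Lemma 7

Let
$$\Sigma=\frac1{n\sqrt m}\sum_i|r_i|\,x_ix_i^\top,\qquad\lambda=\frac1{16s}.$$
Then $\operatorname{tr}\Sigma\le\sqrt{2\mathcal L_S(W)/m}\le J\lambda$. At every $v$, the Hessian of the first term of $H_k$ lies between $-\Sigma$ and $\Sigma$. So for any $z\in\mathbb R^d$, the function
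$$H_{k,z}(v)=H_k(v)+\tfrac12\|\Sigma^{1/2}v-z\|^2$$
has Hessian between $I/s$ and $4I$. GD minimises it to accuracy $\varepsilon/2$ in polynomial time.

Work in an eigenbasis of $\Sigma$. Call a coordinate *large* if its eigenvalue exceeds $\lambda$; there are at most $J$ of these. For $b>0$, let $\mathcal Z_b$ be the set of vectors $b\sqrt{\lambda/J}\,\mathbf a$, where $\mathbf a$ is an integer vector supported on the large coordinates and $\|\mathbf a\|_1\le J$. Counting signs and absolute values gives
$$|\mathcal Z_b|\le2^J\binom{2J}J\le8^J .$$

If $\|v\|\le b$, the Cauchy–Schwarz inequality gives $\|\Sigma^{1/2}v\|_1\le b\sqrt{J\lambda}$. Round the large coordinates of $\Sigma^{1/2}v$ towards zero, to multiples of $b\sqrt{\lambda/J}$, and set the other coordinates to zero. The result is a point $z\in\mathcal Z_b$ with
$$\|\Sigma^{1/2}v-z\|^2\le J\cdot\frac{\lambda b^2}J+\lambda b^2=2\lambda b^2 .$$

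Let $b$ range over the values $2^j\sqrt\varepsilon\le2\sqrt\tau$ with $j\ge0$. Minimise $H_{k,z}$ for every $z\in\bigcup_b\mathcal Z_b$, and let $\hat v_k$ be the candidate with the smallest $H_k$. For $\|v\|\le\sqrt\tau$, the least available $b\ge\|v\|$ satisfies $b^2\le4\|v\|^2+\varepsilon$. Since $H_k\le H_{k,z}$,
$$H_k(\hat v_k)\le H_k(v)+\lambda b^2+\frac\varepsilon2\le H_k(v)+\frac{\|v\|^2}{4s}+\varepsilon .\qquad∎$$

### B.2 Proof of Lemma 8

Let $W^\star=W_0+V^\star$ attain $\Delta_S(s)$. Since $\Delta_S(s)\le1/2$, we have $\|V^\star\|^2\le s/2$. The hypothesis and Lemma 7 give
$$H_k(v_k)\le H_k(v_k^\star)+\frac{\|v_k^\star\|^2}{4s}+2\varepsilon .$$
Summing over $k$,
$$\frac{\|V\|^2}{2s}\le\frac1n\sum_ir_i\big(f_{W^\star}(x_i)-f_W(x_i)\big)+\frac{\|V^\star-V\|^2}{2m}+\frac{3\|V^\star\|^2}{4s}+\frac1\tau .$$
By convexity of the square, the first term on the right is at most $\mathcal L_S(W^\star)-\mathcal L_S(W)$. Since $m\ge4s$, the second is at most $(\|V\|^2+\|V^\star\|^2)/(4s)$. Rearranging gives the claim. ∎

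## C Unrestricted Learners (Proof of Theorem 3)

A *$k$-XOR system* is a random pair $(I,b)$, where $I\subseteq[d]$ has size $k$ and $b\in\{\pm1\}$. Its value is
$$\mathrm{val}=\max_{z\in\{\pm1\}^d}\mathbf E\Big[b\prod_{i\in I}z_i\Big].$$
Given such a system, draw independent uniform signs $s_i$ and define $P$ by
$$x=k^{-1/2}\sum_{i\in I}s_ie_i,\qquad y=b\prod_{i\in I}s_i .$$

**Lemma 9.** *Let $k$ be odd and put $g=\mathrm{val}/(100\sqrt k)$.*

*(i) If $g\sqrt m\ge4$, then $\mathbf E\Delta_S\le\frac12-\frac38g^2+2kd\sqrt m/\tau$.*

*(ii) If $\mathrm{val}\le\delta\le1$, then $|\mathbf E[y\tanh\langle w,x\rangle]|\le C\delta\log(2+\|w\|/\delta)$ for all $w$, where $C$ is an absolute constant.*

*Proof.* Averaging over the signs gives
$$\mathbf E[y\sin\langle w,x\rangle]=(-1)^{(k-1)/2}\,\mathbf E\Big[b\prod_{i\in I}\sin(w_i/\sqrt k)\Big].\tag{13}$$

(i) Let $z$ attain val, and take $w=(-1)^{(k-1)/2}\sqrt k\,z$. By (6) and (13),
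$$\mathbf E[y\tanh\langle w,x\rangle]=\mathrm{val}\int\sin^k\xi\,d\mu .$$
This is at least $g$ by Lemma 2, because $\sin^k\xi\ge1/2$ when $|\xi-\pi/2|\le k^{-1/2}$.

Move $\lfloor g\sqrt m/2\rfloor$ pairs of neurons to $(w,-w)$. The network becomes $a\tanh\langle w,\cdot\rangle$ with $a\in[g/2,g]$. Its risk is at most $\frac12-ag+\frac12a^2\le\frac12-\frac38g^2$. Its expected squared distance from $W_0$ is at most $2kd\sqrt m$. This network does not depend on $S$, so inserting it in (1) proves (i).

(ii) By multilinearity and oddness, the right side of (13) has absolute value at most val. By (6), the correlation is therefore at most $\int\min\{\delta,\xi\|w\|\}\,d\mu$. Split the integral at $\xi=\min\{1,\delta/\|w\|\}$ and at $\xi=1$. The density of $\mu$ is at most $1/\xi$ and decays exponentially, which gives the bound. ∎

**Proof of (a).** We use two published results about explicitly listed 3-XOR systems on $N$ variables.

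- For every fixed $\theta>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\theta$ from $\mathrm{val}\le1/2$ (Håstad, 2001).
- There is such a reduction from 3-SAT whose output has almost linear size (Moshkovitz and Raz, 2010).

By the second result and sparsification (Impagliazzo et al., 2001), solving this problem in time $\exp(N^{1-\Omega(1)})$ refutes the randomised Exponential Time Hypothesis.

We may assume $\epsilon<1$; in the polynomial-time case take $\epsilon=1/2$. Given a 3-XOR system, choose $\tau$ with $\tau/\sqrt m\asymp N^{1+\epsilon}$, so that $\tau=\mathrm{poly}(N)$. Let $q=O(\log\tau)$ be the least odd integer with $2^{-q}\le\tau^{-2K-2}$. Multiply $q$ independent equations on $q$ disjoint copies of the variables. This gives a system with $k=3q$, $d=qN$ and value $\mathrm{val}^q$.

Put
$$\zeta'=\tfrac14\min\Big\{\zeta,\ \beta,\ \frac{\epsilon(1-\beta/2)}{1+\epsilon}\Big\},\qquad\sigma=\tfrac18\tau^{-2\zeta'} .$$
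Take the constant $\theta$ so small that $(1-\theta)^q\ge\tau^{-\zeta'/2}$ for large $\tau$.

Suppose first that the original value is at least $1-\theta$. For large $\tau$ we then have $g\ge\tau^{-\zeta'}$ and $g\sqrt m\ge4$. Moreover, $2kd\sqrt m/\tau=O(q^2N^{-\epsilon})=o(\sigma)$. Lemma 9(i) and (4) give $\mathbf E\mathcal L(\hat f)\le\frac12-2\sigma$. By Markov's inequality, $\mathcal L(\hat f)\le\frac12-\sigma$ with probability at least $2\sigma$.

Suppose instead that the original value is at most $1/2$. Lemma 9(ii) with $\delta=\tau^{-2K-2}$ shows that every admissible output satisfies
$$\mathcal L(\hat f)\ge\tfrac12-\mathbf E[y\hat f(x)]\ge\tfrac12-O(\tau^{-2})\ge\tfrac12-\sigma/4 .$$

Run the algorithm $O(1/\sigma)$ times. Since $|\hat f|\le\tau^K$, Hoeffding's inequality lets us estimate all the risks to accuracy $\sigma/4$ from $\mathrm{poly}(\tau)$ fresh examples. This separates the two cases. The total time is $\mathrm{poly}(N)$ under the first hypothesis on the algorithm, and $\exp(O(N^{1-\epsilon^2}))$ under the second. ∎

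**Proof of (b).** We use the following *sparse noisy parity assumption* (see Alekhnovich, 2003; Applebaum et al., 2010). Let $z\in\{\pm1\}^d$ be uniform. A sample consists of a uniform $k$-subset $I$ and the bit $b=\prod_{i\in I}z_i$, flipped with probability $1/4$. The assumption is that for every $C$ there is an odd $k$ such that no polynomial-time algorithm distinguishes, with constant advantage, $d^C$ such samples from samples whose bits are uniform and independent.

Choose $\tau$ with $\tau/\sqrt m\asymp d^2$. Choose $C$ with $n+1\le d^C$, and let $k$ be the corresponding constant. Convert the samples to examples $(x,y)$ as above. Train on $n$ of them, and clip the predictor to $[-1,1]$, which cannot increase its risk.

With a hidden $z$, the value is at least $1/2$. Lemma 9(i) and (4) then bound the expected risk by $\frac12-\Omega(1)$. Hence $\mathbf E[y\hat f(x)]=\Omega(1)$ on the remaining example. With uniform bits this expectation is zero. Accepting with probability $(1+y\hat f(x))/2$ therefore has constant advantage. ∎

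## D Additional Proofs

**Proof of Lemma 1.** Let $\mathcal H_R=\{f_W-f_{W_0}:\|W-W_0\|\le R\}$, and let $\sigma_i$ be independent uniform signs. We use the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5). It states that if $|g_i(v)-g_i(v')|\le|h_i(v)-h_i(v')|$ for all $i,v,v'$, then for any function $c$,
$$\mathbf E\sup_v\Big\{c(v)+\sum_i\sigma_ig_i(v)\Big\}\le\mathbf E\sup_v\Big\{c(v)+\sum_i\sigma_ih_i(v)\Big\}.$$
For $\lambda>0$, add the nonnegative term $\lambda(R^2-\|W-W_0\|^2)$ and apply the inequality to each neuron separately:
$$\mathbf E\sup_{h\in\mathcal H_R}\frac1n\sum_i\sigma_ih(x_i)\le\lambda R^2+m\,\mathbf E\sup_v\Big\{\frac{\langle v,\sum_i\sigma_ix_i\rangle}{n\sqrt m}-\lambda\|v\|^2\Big\}\le\lambda R^2+\frac1{4\lambda n}.$$
The best $\lambda$ gives $R/\sqrt n$. Since $0\in\mathcal H_R$, the worst-case Rademacher complexity, defined with absolute values, satisfies $\mathfrak R\le2R/\sqrt n$.

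Now apply Theorem 1 of Srebro et al. (2010). For a nonnegative 1-smooth loss bounded by $b$, it states that with probability $1-\delta$, uniformly over the class,
$$\mathcal L\le\mathcal L_S+C\big(\sqrt{\mathcal L_S\,\Xi}+\Xi\big),\qquad\Xi=\mathfrak R^2\log^3n+\frac{b\log(1/\delta)}n .$$
We use the labels $y-f_{W_0}(x)$, so that $b\le2R^2$ for $R\ge1$.

By (3), $\|\hat W-W_0\|^2\le8\tau$. Take a union bound over the radii $R=1,2,4,\dots$ up to $6\sqrt\tau$, with $\delta=(n\tau)^{-3}$ for each. Then $\hat W$ obeys the last display with
$$\Xi=O\Big(\frac{(1+\|\hat W-W_0\|^2)\log^3(n\tau)}n\Big).$$
The AM–GM inequality gives
$$\mathcal L(\hat W)\le\Big(1+C\frac{\tau\log^3(n\tau)}n\Big)\Big(\mathcal L_S(\hat W)+\frac{1+\|\hat W-W_0\|^2}{8\tau}\Big).$$
Apply (3) and take expectations. On the failure event $\mathcal L(\hat W)=O(\tau)$, so that event contributes $O(1/n)$, which is absorbed by enlarging $C$. ∎

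**Proof of Proposition 1.** The empirical risk is 3-smooth (Richards and Kuzborskij, 2021, Lemma 1). Hence
$$\eta\|\nabla\mathcal L_S(W_t)\|^2\le2\big(\mathcal L_S(W_t)-\mathcal L_S(W_{t+1})\big).$$
In particular the empirical risk is nonincreasing, so the mean absolute residual stays at most 1.

Let $W^\star$ attain $\Delta_S$, and put $D_t=\|W_t-W^\star\|^2$. Linearising the network at $W_t$ predicts $f_{W^\star}$ with pointwise error at most $D_t/(2\sqrt m)$. By convexity of the square,
$$\langle\nabla\mathcal L_S(W_t),W^\star-W_t\rangle\le\mathcal L_S(W^\star)-\mathcal L_S(W_t)+\frac{D_t}{2\sqrt m}.$$
With $\theta=1+\eta/\sqrt m$, the last two displays give
$$D_{t+1}\le\theta D_t-2\eta\big(\mathcal L_S(W_T)-\mathcal L_S(W^\star)\big)\qquad(t<T).$$
Multiply by $\theta^{-t-1}$, sum over $t$, and divide by $2\eta\sum_{t=1}^T\theta^{-t}$. Since $\theta^{-T}\ge e^{-1/4}\ge3/4$, we obtain
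$$\mathcal L_S(W_T)+\frac{3D_T}{8\tau}\le\mathcal L_S(W^\star)+\frac{2D_0}{3\tau}.$$
Finally, $\|W_T-W_0\|^2/(8\tau)\le(D_T+D_0)/(4\tau)$, and (3) follows. ∎
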